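# Sequential Information Design without Obedience: Persuading a Strategic Receiver in the Dark

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender repeatedly advises a receiver who faces a sequential decision making problem, and the sender does not know the probabilities of its random events. Existing learning algorithms for this problem assume that the receiver follows every recommendation, although the recommendations provably cannot always be persuasive. We remove this assumption. Our receiver knows the sender's algorithm, may disobey at any time, and maximizes total utility over all $T$ rounds. We compare the sender with one who knows the prior, and determine the minimax regret under bandit feedback up to logarithmic factors.

Let $X$ be the number of terminal nodes, and let $\Delta$ be a lower bound on the value of the sender's information to the receiver. Our main theorem turns any learning algorithm for a sender who can *dictate* actions into one for a sender who must *persuade*, at an additive cost of $\tilde O((T/\Delta)^{2/3})$. This cost does not depend on the tree, and the prior may change arbitrarily between rounds. In classical Bayesian persuasion, it is the entire regret. For a fixed prior and a general tree, the minimax regret is $\tilde\Theta(\sqrt{XT}+(T/\Delta)^{2/3})$ if the receiver knows the prior, and $\tilde\Theta(X^{1/3}(T/\Delta)^{2/3})$ if the receiver only holds a private belief about it.

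## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), a sender chooses what a self-interested receiver learns before acting. Bernasconi et al. (2022) asked whether a sender can learn to do this without knowing the prior, when the receiver is farsighted and faces a *sequential decision making* (SDM) problem. They proved that no algorithm can be persuasive in every round. They therefore assume that the receiver obeys, and bound the receiver's regret for doing so. Under bandit feedback, they make the regrets of both players $\tilde O(T^{2/3})$, up to factors polynomial in the size of the tree.

This leaves open what the sender can obtain from a receiver who is actually self-interested. Small regret does not imply obedience, and a deviation worth little to the receiver can cost the sender everything. A receiver who looks beyond the current round can also mislead the learning algorithm, for instance by pretending to be hard to convince. In repeated pricing, such manipulation forces linear regret (Amin et al., 2013).

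We keep the trees, utilities and bandit feedback of Bernasconi et al. (2022), and let the receiver best respond to the whole algorithm. The only assumption on the prior is that full information is worth at least $\Delta>0$ per round to the receiver. We show that an assumption of this kind is necessary.

**Original contributions.** Our benchmark upper bounds what a sender who knows the priors can earn in the entire interaction. It is at least the usual benchmark of an optimal persuasive scheme.

The main result (Theorem 1) is a reduction. Suppose that some algorithm has regret $G$ when the sender may dictate the receiver's actions. We turn it into an algorithm with regret at most
$$G+66\,(T/\Delta)^{2/3}\ln^{1/3}(2T)$$
against *every* best response of a receiver who knows the priors. The priors may form an arbitrary sequence, and the benchmark adapts to that sequence. The reduction stores one number, estimates no prior, and solves no optimization problem. We have $G=0$ whenever the sender's favorite play does not depend on the prior, a property we call *prior-free control*. All classical persuasion problems have it.

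We also treat receivers who do not know the prior, and we prove matching lower bounds. The rates below are capped at $T$ and are tight up to logarithmic factors.

| Receiver | Environment | Minimax regret |
|---|---|---|
| Strategic, knows the priors | Arbitrary sequence of priors, prior-free control | $(T/\Delta)^{2/3}$ |
| Strategic, knows the prior | Fixed prior, any tree | $\sqrt{XT}+(T/\Delta)^{2/3}$ |
| Strategic, private belief | Fixed prior, any tree | $X^{1/3}(T/\Delta)^{2/3}$ |
| Best responds round by round | Fixed prior, any tree | $T$ |

The independence from $X$ in the first row is due to the receiver's strategic behavior. With an obedient receiver, the sender's regret plus $1/\Delta$ times the receiver's regret must be of order at least $X^{1/3}(T/\Delta)^{2/3}$, even under prior-free control (Theorem 3). Since $X$ is typically exponential in the depth of the tree, the gap is large.

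**Related works.** The closest work is that of Bernasconi et al. (2022). Bacchiocchi et al. (2024b) obtain regret trade-offs for obedient myopic receivers in Markov environments. Gan et al. (2023) obtain $\tilde O(T^{2/3})$ regret for both players, with polynomial dependence on the size of the model. Zu et al. (2021) are persuasive in every round in the non-sequential case, under regularity conditions. Li and Lin (2024), Bacchiocchi et al. (2024a), and Vurankaya and Topcu (2026) learn from receivers who best respond in each round separately.

Against agents who plan across rounds, the bounds of Amin et al. (2013) and Haghtalab et al. (2022) deteriorate as the agent becomes patient. Ananthakrishnan et al. (2024) prove a related impossibility result for equilibria between algorithms. We avoid these obstacles because the sender commits and, as in Bernasconi et al. (2022), sees the terminal node and hence the receiver's realized utility. Camara et al. (2020) and Collina et al. (2024) allow adversarial states, but impose no-regret conditions on the agent and compete with a fixed policy.

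Several of our ingredients have precedents.

- Ball (2023) and Zhao et al. (2024) use future information as a reward when the prior is known.
- Chassang (2013) uses a running account in prior-free contracts with money.
- Press and Dyson (2012) show that one player in a known repeated game can enforce a linear relation between the two payoffs.
- Dai et al. (2025) use random audits for prior-free allocation without money. Their audits check a report, whereas ours measure what the receiver earns unaided.
- The threat and final reward in Section 7 are standard in finitely repeated games (see, *e.g.*, Collina et al., 2023).

## 2 Preliminaries

### 2.1 Sequential decision making problems

An SDM problem is a finite tree with chance nodes, decision nodes, and a set $\mathcal Z$ of $X$ terminal nodes. The receiver acts at the decision nodes, which are partitioned into information sets with perfect recall. The sender always sees the current node. At $z\in\mathcal Z$, the receiver gets $u(z)\in[0,1]$ and the sender gets $f(z)\in[0,1]$. We assume that every root-to-leaf path contains a decision node with at least two actions.

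A *prior* $\mu$ assigns a distribution to each chance node. We write $\mu[z]$ for the product of the chance probabilities on the path to $z$.

### 2.2 Signaling schemes in sequence form

A *signaling scheme* sends, at each decision node, a random signal from a finite set. It is *direct* if the signals are action recommendations, which stop for the rest of the play if the receiver disobeys.

We identify a deterministic direct scheme with a vector $\pi\in\{0,1\}^{\mathcal Z}$, where $\pi[z]=1$ if it recommends all the actions on the path to $z$. Let $\Pi$ be the set of these vectors. Direct schemes correspond to points of the convex hull $\Phi$ of $\Pi$ (Koller et al., 1996). If $\phi\in\Phi$ is obeyed, then $z$ is reached with probability $\phi[z]\mu[z]$, and the expected utilities are
$$U(\phi,\mu)=\sum_z\phi[z]\mu[z]u(z),\qquad F(\phi,\mu)=\sum_z\phi[z]\mu[z]f(z).$$
Any signaling scheme, combined with any behavior of the receiver, induces the same outcome distribution as some $\phi\in\Phi$. Indeed, once the players' coins are fixed, the action is a function of the node.

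Let $\Pi^0\subseteq\Pi$ consist of the schemes that are constant on information sets. Their mixtures are the *unaided strategies*. Under *silence*, the scheme that sends a constant signal, the receiver can only play unaided strategies. Under *full disclosure*, the scheme that announces the current node, the receiver can play any $\phi\in\Phi$. Define
$$U^0(\mu)=\max_{\pi\in\Pi^0}U(\pi,\mu),\qquad r(\phi,\mu)=U(\phi,\mu)-U^0(\mu),\qquad \Delta(\mu)=\max_{\phi\in\Phi}r(\phi,\mu).$$
We call $r$ the receiver's *rent* and $\Delta(\mu)$ the *value of information*.

Let $v(\phi,\mu)$ be the most the receiver can gain in a single play by not obeying $\phi$. The receiver may ignore all signals, so $v(\phi,\mu)\ge\max\{0,-r(\phi,\mu)\}$. The scheme is *persuasive* if $v(\phi,\mu)=0$. We write $\mathrm{OPT}(\mu)$ for the maximum of $F(\cdot,\mu)$ over persuasive schemes.

## 3 Learning to persuade a strategic receiver

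Fix priors $\mu_1,\dots,\mu_T$ with $\Delta(\mu_t)\ge\Delta$ for all $t$. The sender knows the tree, the utilities, $T$ and $\Delta$, and publicly commits to an algorithm. Round $t$ proceeds as follows.

1. The algorithm announces a signaling scheme.
2. Random events are drawn according to $\mu_t$, independently of the past.
3. The receiver plays the SDM problem and is free to disobey.
4. Both players observe the terminal node $z_t$.

There are no payments, and the receiver sends no messages. We abbreviate $u_t=u(z_t)$, $f_t=f(z_t)$, $U^0_t=U^0(\mu_t)$, $\Delta_t=\Delta(\mu_t)$, $F_t=F(\cdot,\mu_t)$ and $r_t=r(\cdot,\mu_t)$.

An *informed* receiver knows the priors. A strategy for the whole interaction is a *$\Gamma$-best response* if it maximizes $\mathbb E\sum_tu_t$ up to an additive $\Gamma$. It is a *best response* if $\Gamma=0$. We make no assumption on tie-breaking.

Our benchmark is
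$$W=\max\Big\{\sum_{t=1}^TF_t(\phi_t)\ :\ \phi_1,\dots,\phi_T\in\Phi,\quad \sum_{s\ge t}r_s(\phi_s)\ge0\ \text{ for all }t\Big\}.\tag{1}$$

**Lemma 1.** *No algorithm, even one that knows the priors, earns more than $W$ in expectation against a best response of an informed receiver. Moreover, $W\ge\sum_t\mathrm{OPT}(\mu_t)$.*

All proofs are in the appendices. We define
$$R_T=W-\mathbb E\sum_tf_t,\qquad R^\circ_T=\sum_t\mathrm{OPT}(\mu_t)-\mathbb E\sum_tf_t\ \le\ R_T.$$
The second quantity uses the benchmark of Bernasconi et al. (2022). We prove upper bounds on $R_T$ and lower bounds on $R_T^\circ$, so our rates hold for both.

For a fixed prior $\mu$, averaging over rounds gives $W=T\max\{F(\phi,\mu):r(\phi,\mu)\ge0\}$. This is $T$ times the value of *ex ante* persuasion (Celli et al., 2020).

## 4 On the structure of optimal plans

Fix a maximizer $\phi^\star$ of (1), and let $F^\star_t=F_t(\phi_t^\star)$. For $0\le m<T$, a *plan on $(m,T]$* is a sequence $\psi=(\psi_t)_{m<t\le T}$ in $\Phi$. Its cumulative rent is
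$$P_t(\psi)=\sum_{m<s\le t}r_s(\psi_s).$$
The plan is *balanced* if $P_t(\psi)\le0$ for all $t$ and $P_T(\psi)=0$.

The constraints in (1) concern future rents, which an uninformed sender cannot assess. Balance concerns past rents, which the sender can track. The next lemma connects the two.

**Lemma 2.** *Let $\chi$ be a plan on $(m,T]$ with $P_t(\chi)\le0$ for all $t$. There is a balanced plan $\psi$ on $(m,T]$ such that each $\psi_t$ is a convex combination of $\chi_t$ and $\phi_t^\star$.*

Our algorithm gives the receiver some credit to absorb noise. The following lemma lets the receiver spend this credit near the end, at little cost to the sender. Let $C_t=\sum_{s>t}\Delta_s$.

**Lemma 3.** *Let $\psi$ be a balanced plan on $(m,T]$, and let $0<A\le C_m/2$. There is a plan $\psi'$ on $(m,T]$ such that $P_t(\psi')\le0$ whenever $C_t\ge2A$, and*
$$P_T(\psi')=A,\qquad \sum_{t>m}|F_t(\psi_t')-F_t(\psi_t)|\le 2A/\Delta .$$

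## 5 Persuading round by round is impossible

One might try to replace obedience by a best response within each round. This fails because of a familiar degeneracy, which works on the one-shot problem exclude through regularity assumptions (see, *e.g.*, Zu et al., 2021).

**Proposition 1.** *There is a persuasion problem with two states and three actions with the following property. For every algorithm, there is a fixed prior with $\Delta(\mu)\ge1/4$ such that $R_T^\circ\ge T/2$ against an informed receiver who best responds to each announced scheme separately.*

The algorithms below need no regularity of this kind, because they use the receiver's concern for later rounds.

## 6 Learning with an informed receiver

A *control algorithm* selects $\pi_t\in\Pi$ as a function of the past terminal nodes. Its *control regret*, computed as if every recommendation were obeyed, is
$$G=\mathbb E\sum_tg_t,\qquad g_t=\max_{\phi\in\Phi}F_t(\phi)-F_t(\pi_t).$$
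This quantity involves no incentives. Algorithm 1 takes any control algorithm as input.

> **Algorithm 1**
>
> *Input:* a control algorithm and an audit probability $p\in(0,1]$.
>
> Set $b=\Delta pT$, $\eta=\Delta p$, and the initial balance $D_0=4b$.
>
> *First phase.* Announce the scheme $\pi_t$ chosen by the control algorithm, and set $D_t=D_{t-1}+\eta f_t$. This phase ends after the first round in which the receiver disobeys.
>
> *Second phase.* While $D_{t-1}\ge1$, draw $a_t\sim\mathrm{Bernoulli}(p)$. Announce silence if $a_t=1$ (an *audit*), and full disclosure otherwise. Set
> $$D_t=D_{t-1}+\eta f_t+(a_t/p-1)\,u_t .$$
>
> *Third phase.* Announce silence in all the remaining rounds.

The second phase hands the design problem to the receiver, who can now implement any element of $\Phi$. The account is charged for all the utility the receiver obtains. It is credited with an importance-weighted sample of the receiver's unaided utility, and with a small share of the sender's utility. The receiver wants to do well in audits, but cannot exceed $U_t^0$ there in expectation. Apart from spending the initial credit, the only remaining source of rent is to raise the sender's utility.

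### 6.1 Bounding the receiver's utility

Let $\tau$ be the last round of the first phase, and let $\kappa$ be the last round of the first two phases. If the receiver always obeys, then $\tau=\kappa=T$. The balance is never negative. Define
$$Y=\sum_{t\le\tau}(u_t-U_t^0)+\eta\sum_{t\le\kappa}f_t-D_\kappa .$$

**Lemma 4.** *For every strategy of the receiver,*
$$\sum_{t=1}^T(u_t-U^0_t)=4b+Y+\sum_{t>\tau}\zeta_t ,$$
*where, on $\{t>\tau\}$, the variable $\zeta_t$ has nonpositive mean given the past. This mean is zero if the receiver responds to silence in round $t$ with an optimal unaided strategy.*

### 6.2 Bounding the sender's regret

Let $p_0=\big(\ln(2T)/(T\Delta^2)\big)^{1/3}$. The next lemma shows that the receiver can carry out any balanced plan and leave almost nothing in the account.

**Lemma 5.** *Suppose $p_0\le p<1/66$, and let $T_0=\max\{t\ge0:C_t\ge32b\}$. Let $m\le T_0$, and let $\psi$ be a balanced plan on $(m,T]$. After any history of $m$ obeyed rounds, the receiver has a continuation that disobeys in round $m+1$, plays optimally in silent rounds, and satisfies, conditionally on that history,*
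$$\mathbb E D_\kappa\le2,\qquad \mathbb E\sum_{m<t\le\kappa}f_t\ \ge\sum_{m<t\le T_0}F_t(\psi_t)-33pT-2 .$$

It remains to control the moment at which the receiver leaves the first phase. This matters when interests are partly aligned, since the sender may then prefer to leave the receiver a rent that the account would forbid. We compare the receiver's strategy with one that keeps obeying until the expected cumulative rent peaks. After the peak, Lemma 2 supplies a balanced plan. This gives our main result.

**Theorem 1.** *Let $\min\{1,p_0\}\le p\le1$. For every sequence of priors with $\Delta(\mu_t)\ge\Delta$, and every $\Gamma$-best response of an informed receiver, Algorithm 1 guarantees*
$$R_T\le G+66\,pT+\frac{\Gamma}{\Delta p}.$$
*In particular, with $p=\min\{1,p_0\}$, every best response gives*
$$R_T\le G+66\,(T/\Delta)^{2/3}\ln^{1/3}(2T).$$

Exact optimization by the receiver is not essential. For a known $\Gamma$, tuning $p$ adds only $O(\sqrt{\Gamma T/\Delta})$ to the second bound. The proof also applies unchanged if the tree and the utilities vary across rounds.

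### 6.3 The control problem

An SDM problem has *prior-free control* if a single $\pi\in\Pi$ maximizes $F(\cdot,\mu)$ for all $\mu$. This holds if all random events precede all decisions, as in classical persuasion. It also holds if some course of action, such as buying a product, guarantees the sender's highest utility. In these cases $G=0$.

For a general tree with a fixed prior $\mu$, we use the estimator of Bernasconi et al. (2022) with variance-sensitive confidence bounds. Let $n_t[z]=\sum_{s<t}\pi_s[z]$, and let $\hat\mu_t[z]$ be the fraction of those $n_t[z]$ rounds that ended at $z$. With $\ell=\ln(4XT^3)$, define
$$\bar\mu_t[z]=\min\Big\{1,\big(\sqrt{\hat\mu_t[z]}+\sqrt{\ell/n_t[z]}\big)^2\Big\},\qquad w_t(\phi)=\sum_z\phi[z]\,\big|\bar\mu_t[z]-\mu[z]\big|,$$
where $\bar\mu_t[z]=1$ if $n_t[z]=0$. The formulas for $U$ and $F$ extend to the vector $\bar\mu_t$.

**Lemma 6.** *Suppose that the prior is fixed and that adaptively chosen schemes $\pi_t\in\Pi$ are obeyed. With probability at least $1-1/(2T^2)$, we have $\bar\mu_t\ge\mu$ for all $t$, and*
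$$\sum_{t\le n}w_t(\pi_t)\le\Lambda(n):=8\sqrt{X\ell n}+5X\ell^2\qquad\text{for all }n\le T.$$

**Corollary 1.** *Against every best response of an informed receiver, Algorithm 1 with a suitable control algorithm guarantees:*

1. *$R_T\le66(T/\Delta)^{2/3}\ln^{1/3}(2T)$ under prior-free control, for every sequence of priors;*
2. *$R_T=\tilde O\big(\sqrt{XT}+(T/\Delta)^{2/3}\big)$ for every tree and every fixed prior, in polynomial time.*

## 7 Learning when the receiver is also in the dark

Now a fixed prior $\mu$ is drawn from a distribution $Q$ supported on $\{\mu:\Delta(\mu)\ge\Delta\}$. The receiver knows $Q$ but not $\mu$, and maximizes expected total utility. The sender knows neither. Regrets are averaged over $\mu\sim Q$.

The receiver may no longer know a good unaided strategy, so the sender has to search for one. Let $n=\lceil X^{1/3}(T\ell/\Delta)^{2/3}\rceil$. We may assume $55n<T$, since the bound below is trivial otherwise.

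> **Algorithm 2**
>
> In each round, compute $\phi_t$ as below, draw $\pi_t\in\Pi$ with mean $\phi_t$, and announce $\pi_t$. After the first round with a disobedience, announce silence forever.
>
> *For $t\le n$,* let $\phi_t$ maximize $U(\cdot,\bar\mu_t)$ over $\Pi^0$. After round $n$, set $c=\min_{t\le n}U(\phi_t,\bar\mu_t)-\Lambda(n)/n$.
>
> *For $n<t\le T-54n$,* let $\phi_t$ maximize $F(\phi,\bar\mu_t)$ over $\phi\in\Phi$ subject to $U(\phi,\bar\mu_t)\ge c$. If this is infeasible, choose any $\phi_t$.
>
> *For $t>T-54n$,* let $\phi_t$ maximize $U(\cdot,\bar\mu_t)$ over $\Pi$.

**Theorem 2.** *Algorithm 2 runs in polynomial time. For every $Q$ and every best response, the receiver obeys throughout the first $T-54n$ rounds with probability at least $1-2/T$, and*
$$R_T\le100\,n=\tilde O\big(X^{1/3}(T/\Delta)^{2/3}\big).$$

This is consistent with the impossibility theorem of Bernasconi et al. (2022). The individual schemes need not be persuasive in a single play. The receiver obeys them in order to keep access to later information.

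## 8 The lower bounds

The next two theorems hold for every algorithm and every way of selecting best responses. They use fixed priors with $\Delta(\mu)\ge\Delta$, and $c_1>0$ denotes an absolute constant.

**Theorem 3.** *Let $T\ge60$, $0<\Delta\le1/18$ and $X\ge8$. Each statement below holds on some tree with prior-free control and at most $X$ terminal nodes.*

1. *With an informed receiver, some prior gives $R^\circ_T\ge c_1\min\{T,(T/\Delta)^{2/3}\}$.*
2. *In the model of Section 7, some $Q$ gives $R_T^\circ\ge c_1\min\{T,X^{1/3}(T/\Delta)^{2/3}\}$.*
3. *If the algorithm announces direct schemes $\phi_t$ and the receiver always obeys, some prior gives*
$$R_T^\circ+V_T/\Delta\ge c_1\min\{T,X^{1/3}(T/\Delta)^{2/3}\},\qquad\text{where }V_T=\mathbb E\sum_tv(\phi_t,\mu).$$

In particular, the regret is linear when $\Delta\le T^{-1/2}$. In the hard instances, a receiver with a poor outside option imitates one with a better option, and stops cooperating before the sender can tell them apart.

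The control term is also unavoidable, because an informed receiver can conceal an opportunity that benefits only the sender.

**Theorem 4.** *Let $X\ge6$ and $\Delta\le1/2$. There is a tree with at most $X$ terminal nodes on which, with an informed receiver, some prior gives $R_T^\circ\ge c_1\min\{T,\sqrt{XT}\}$.*

Our analysis relies on random events being independent across rounds, given the priors. If a hidden state persists, today's disclosure improves tomorrow's unaided utility, and the receiver can influence what the audits measure. We leave open the optimal regret in that setting.

## A Proofs omitted from Sections 3–5

**Proof of Lemma 1.** Fix an algorithm and a best response. Given the past, play in round $t$ is described by an element of $\Phi$. Let $\phi_t$ be its expectation. By linearity, $\mathbb Ef_t=F_t(\phi_t)$ and $\mathbb Eu_t-U_t^0=r_t(\phi_t)$.

The receiver could switch to optimal unaided strategies from round $t$ onward without changing earlier payoffs. Hence $\sum_{s\ge t}r_s(\phi_s)\ge0$, and $(\phi_t)$ is feasible in (1). The second claim holds because persuasive schemes have nonnegative rent. ∎

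**Proof of Lemma 2.** For $m\le k\le T$, let $h(k)=P_k(\chi)+\sum_{t>k}r_t(\phi_t^\star)$. Since $h(m)\ge0\ge h(T)$, some $k\in(m,T]$ has $h(k-1)\ge0\ge h(k)$.

Let $\psi$ equal $\chi$ before round $k$ and $\phi^\star$ after it. In round $k$, take a convex combination of $\chi_k$ and $\phi_k^\star$ that makes $P_T(\psi)=0$. For $t<k$ we have $P_t(\psi)=P_t(\chi)\le0$. For $t\ge k$ we have $P_t(\psi)=-\sum_{s>t}r_s(\phi_s^\star)\le0$. ∎

**Proof of Lemma 3.** Let $k$ be the largest $t\ge m$ such that $C_t\ge2A$ and $P_t(\psi)\ge-C_t/2$. It exists because $t=m$ qualifies. Since $P_T(\psi)=0$,
$$S:=\sum_{t>k}\big(\Delta_t-r_t(\psi_t)\big)=C_k+P_k(\psi)\ge C_k/2\ge A .$$
Put $\lambda=A/S\le1$. For $t\le k$, let $\psi'_t=\psi_t$. For $t>k$, let $\psi_t'$ put weight $1-\lambda$ on $\psi_t$ and weight $\lambda$ on a maximizer of $r_t$.

The cumulative rent is unchanged up to round $k$. After that it increases by at most $A$, and by exactly $A$ at $T$. If $t>k$ and $C_t\ge2A$, the choice of $k$ gives $P_t(\psi)<-C_t/2\le-A$, so $P_t(\psi')\le0$.

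Finally, $C_k\ge(T-k)\Delta$. The total absolute change in the sender's utility is therefore at most $\lambda(T-k)\le2A(T-k)/C_k\le2A/\Delta$. ∎

**Proof of Proposition 1.** There are two states, with probabilities $\theta\in[1/4,1/3]$ and $1-\theta$. The receiver can guess the state, earning $1$ if right and $0$ if wrong, or abstain, earning $1/2$. The sender earns $1$ if the receiver abstains and $0$ otherwise. Then $\Delta(\mu)=\theta$. Pooling equal masses $\theta$ of the two states shows that $\mathrm{OPT}(\mu)\ge2\theta\ge1/2$.

Abstention is optimal only at the uniform posterior. A given signal of positive probability induces this posterior for at most one $\theta$. Once the algorithm's random seed is fixed, there are finitely many histories, and hence finitely many schemes it can announce. Thus the sender earns $0$ for all but finitely many $\theta$. By Fubini's theorem, for almost every $\theta$ the sender earns $0$ almost surely. ∎

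## B Proofs omitted from Section 6

Let $\mathcal F_t$ be generated by all the randomness of rounds $1,\dots,t$: the outcomes at all chance nodes and the coins of both players.

**Proof of Lemma 4.** For $\tau<t\le\kappa$, the update rule reads
$$u_t=a_tu_t/p+\eta f_t-(D_t-D_{t-1}).$$
Sum this identity and use $D_\tau=4b+\eta\sum_{t\le\tau}f_t$. This gives the claimed formula, with $\zeta_t=a_tu_t/p-U_t^0$ for $\tau<t\le\kappa$ and $\zeta_t=u_t-U_t^0$ for $t>\kappa$.

The phase of round $t$ is determined by $\mathcal F_{t-1}$. In both phases, $\mathbb E[\zeta_t\mid\mathcal F_{t-1}]$ is the rent of the unaided strategy that the receiver would play if round $t$ were silent. This rent is nonpositive, and it is zero if that strategy is optimal. ∎

**Parameter estimates.** Suppose $p_0\le p<1/66$, and write $N=pT$, so that $b=\Delta N$. From $p\ge p_0$ we get $pb^2/T\ge\ln(2T)$, and hence $b^2\ge45T$. Since $b\le N\le T/2$, it follows that
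$$N\ge b\ge45,\qquad 1/\eta=T/b\le N/45 .\tag{2}$$
We have $C_0\ge\Delta T\ge32b$, so $T_0$ is well defined, and $T_0<T$. Also $(T-T_0-1)\Delta\le C_{T_0+1}<32b$, which gives
$$T-T_0\le32N+1.\tag{3}$$

**Proof of Lemma 5.** Apply Lemma 3 with $A=16b$ to obtain $\psi'$. Then $P_t(\psi')\le0$ for $t\le T_0$, $P_T(\psi')=16b$, and the sender's utilities change by at most $32N$ in total.

The receiver disobeys in round $m+1$. This is possible because every path contains a node with at least two actions. Afterwards, the receiver plays $\psi'_t$ under full disclosure and an optimal unaided strategy under silence.

For $m+1<t\le\kappa$, let
$$\xi_t=(a_t/p-1)u_t+(1-p)\,r_t(\psi_t'),$$
and let $\xi_t=0$ otherwise. The first term has conditional mean $(1-p)U_t^0-(1-p)U(\psi_t',\mu_t)$. It lies in an interval of length $1/p$, and its conditional second moment is at most $1/p$. Thus $M_t=\sum_{s\le t}\xi_s$ is a martingale with increments bounded by $1/p$ and total conditional variance at most $T/p$.

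For a martingale with increments bounded by $\beta$ and total conditional variance at most $s^2$, the inequality of Freedman (1975) states that
$$\Pr\big[\max_t|M_t|\ge x\big]\le2\exp\Big(-\frac{x^2}{2s^2+2\beta x/3}\Big).$$
Hence the event $\mathcal E=\{\max_t|M_t|<3b\}$ fails with probability at most
$$2\exp\Big(-\frac{9pb^2}{2T+2b}\Big)\le2\exp(-3pb^2/T)\le\frac1{4T^3}.$$

For $m+1\le t\le\kappa$, the balance is
$$D_t=4b+\eta\sum_{s\le t}f_s-(1-p)\big(P_t(\psi')-r_{m+1}(\psi'_{m+1})\big)+M_t .$$
On $\mathcal E$, this has two consequences.

- If $t\le T_0$, then $D_t>4b-1-3b\ge1$. Hence $\kappa>T_0$.
- We have $D_\kappa<1$. If $\kappa<T$, this holds by definition. If $\kappa=T$, then $\eta T=b$ and $p\le1/2$ give $D_T<4b+b-8b+1+3b=1$.

In all cases $D_\kappa\le5b+T/p\le4T^2$. Therefore $\mathbb ED_\kappa\le2$.

For $m+1<t\le T_0$, the event $\{t\le\kappa\}$ belongs to $\mathcal F_{t-1}$ and contains $\mathcal E$. Thus
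$$\mathbb E\big[f_t\mathbf 1\{t\le\kappa\}\big]\ge\Pr[\mathcal E]\,(1-p)F_t(\psi_t')\ge F_t(\psi_t')-p-1/T .$$
Summing over $t$ loses at most $N+1$. Round $m+1$ loses at most $1$, and passing from $\psi'$ to $\psi$ loses at most $32N$. ∎

**Proof of Theorem 1.** If $p\ge1/66$, the bound follows from $W\le T$. Otherwise $p_0\le p<1/66$, so (2), (3) and Lemma 5 apply.

Let $\sigma$ be a $\Gamma$-best response. The symbols $\tau,\kappa,u_t,f_t,Y$ refer to its run. On the same probability space, consider the *obedient run*, in which the receiver always obeys. The symbols $\pi_t,g_t,f_t^o$ refer to that run. The two runs agree before round $\tau$, and $\tau$ is a stopping time. Let $\mathcal B=\{\tau\le T_0\}$.

*Step 1: an alternative strategy.* Define $\sigma'$ to imitate $\sigma$, except when $\sigma$ is about to disobey for the first time in a round $\tau\le T_0$. In that case $\sigma'$ obeys until the end of round $\tau$. It then computes
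$$\bar\pi_t=\mathbb E[\pi_t\mid\mathcal F_\tau]\qquad(t>\tau),$$
which depends only on the priors and the observed terminal nodes. It chooses $m\in\{\tau,\dots,T_0\}$ to maximize $\sum_{\tau<t\le m}r_t(\bar\pi_t)$, and it obeys through round $m$. The maximum is nonnegative, since $m=\tau$ is allowed.

Let $\chi_t=\bar\pi_t$ for $m<t\le T_0$, and let $\chi_t$ be an optimal unaided strategy for $t>T_0$. The choice of $m$ gives $P_t(\chi)\le0$ for all $t$. Let $\psi$ be the balanced plan given by Lemma 2. From round $m+1$, the strategy $\sigma'$ follows the continuation of Lemma 5 for $\psi$.

Write $\bar g_t=\mathbb E[g_t\mid\mathcal F_\tau]\ge0$. Then $F_t(\bar\pi_t)\ge F_t^\star-\bar g_t$ for $t>\tau$. Consequently $F_t(\psi_t)\ge F_t^\star-\bar g_t$ for $m<t\le T_0$.

*Step 2: comparing the two strategies.* Let $Y'$ be the counterpart of $Y$ under $\sigma'$. Outside $\mathcal B$, the runs of $\sigma$ and $\sigma'$ coincide. On $\mathcal B$, the strategy $\sigma'$ plays optimally in every silent round. Since $\mathcal B\in\mathcal F_\tau$, Lemma 4 and the $\Gamma$-optimality of $\sigma$ give
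$$-\Gamma\le\mathbb E\big[\mathbf 1_{\mathcal B}(Y-Y')\big].\tag{4}$$

Let $Y_0=\sum_{t<\tau}(u_t-U_t^0+\eta f_t)$, which is common to both runs. Since $D_\kappa\ge0$,
$$Y\le Y_0+1+\eta\sum_{t\ge\tau}f_t .$$

Now consider $Y'$ on $\mathcal B$. In its first sum, rounds $\tau$ and $m+1$ each contribute at least $-1$. The rounds in $(\tau,m]$ contribute a nonnegative amount in conditional expectation. Lemma 5 bounds the final balance and the sender's utility after round $m$. Altogether,
$$\mathbb E[Y'\mid\mathcal F_\tau]\ge Y_0-4+\eta\Big(\sum_{\tau<t\le T_0}(F_t^\star-\bar g_t)-33N-2\Big).$$
Substituting both bounds in (4) yields
$$\mathbb E\sum_{t\ge\tau}f_t\ \ge\ \mathbb E\sum_{\tau<t\le T_0}(F_t^\star-g_t)-33N-2-\frac{5+\Gamma}{\eta}.\tag{5}$$
We dropped $\mathbf 1_{\mathcal B}$ because the sum on the left is nonnegative and the sum on the right is empty outside $\mathcal B$.

*Step 3: the rounds before $\tau$.* The event $\{t\le\tau\}$ belongs to $\mathcal F_{t-1}$, and $\mathbb E[f_t^o\mid\mathcal F_{t-1}]=F_t(\pi_t)\ge F_t^\star-g_t$. Hence
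$$\mathbb E\sum_{t<\tau}f_t\ \ge\ \mathbb E\sum_{t\le\tau}f_t^o-1\ \ge\ \mathbb E\sum_{t\le\tau}(F_t^\star-g_t)-1 .$$
Add this to (5). Since $g_t\ge0$ and $0\le F_t^\star\le1$, we obtain
$$\mathbb E\sum_tf_t\ge W-G-(T-T_0)-33N-3-\frac{5+\Gamma}\eta .$$
By (2) and (3), $R_T\le G+65N+4+5/\eta+\Gamma/\eta\le G+66N+\Gamma/\eta$. ∎

**Proof of Lemma 6.** Whenever $\pi_t[z]=1$, the indicator of $z_t=z$ is Bernoulli with mean $\mu[z]$, given the past. The successive observations for $z$ therefore form an initial segment of an i.i.d. sequence.

The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. By the Chernoff bound, the mean $\hat\mu$ of the first $j$ observations satisfies $|\sqrt{\hat\mu}-\sqrt{\mu[z]}|\le\sqrt{\ell/j}$, except with probability $2e^{-\ell}$. A union bound over $z$ and $j\le T$ gives total failure probability at most $1/(2T^2)$.

Outside the failure event, whenever $n_t[z]=j\ge1$,
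$$0\le\bar\mu_t[z]-\mu[z]\le4\sqrt{\mu[z]\ell/j}+4\ell/j .$$
Let $N_z=\sum_{t\le n}\pi_t[z]$. The contribution of $z$ to $\sum_{t\le n}w_t(\pi_t)$ is at most
$$1+8\sqrt{\ell\mu[z]N_z}+4\ell(1+\ln T)\le8\sqrt{\ell\mu[z]N_z}+5\ell^2 .$$
Since $\sum_z\mu[z]N_z=n$, the Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Corollary 1.** The first claim is Theorem 1 with $G=0$.

For the second, let $\pi_t$ maximize $F(\cdot,\bar\mu_t)$ over $\Pi$, which can be done by backward induction. On the event of Lemma 6 we have $g_t\le w_t(\pi_t)$. Hence $G\le\min\{T,\Lambda(T)+1\}=O(\ell\sqrt{XT})$, and Theorem 1 applies. ∎

## C Proofs omitted from Section 7

**Proof of Theorem 2.** Each step is a backward induction or a linear program in sequence form, so the running time is polynomial.

The inequality $n\le T$ implies $X\ell^2\le\Delta^2T$. The definition of $n$ then gives $n\ge X\ell^2$ and $\Delta n\ge1$. Thus $\Lambda(n)\le13\ell\sqrt{Xn}$, and
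$$\Lambda(T)\le T\Lambda(n)/n\le13\Delta n.\tag{6}$$

*Step 1: the obedient run.* Fix $\mu$, and suppose that the receiver always obeys. The variable $w_t(\pi_t)\in[0,X]$ has conditional mean $w_t(\phi_t)$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_t\frac{w_t(\phi_t)-2w_t(\pi_t)}{2X}\Big)\le1 .$$
By Markov's inequality, $\sum_tw_t(\phi_t)\le2\sum_tw_t(\pi_t)+2X\ell$, except with probability $e^{-\ell}$. Let $\mathcal E$ be the intersection of this event with that of Lemma 6. Then $\Pr[\mathcal E^c]\le T^{-2}$, and on $\mathcal E$,
$$\sum_tw_t(\phi_t)\le3\Lambda(T)\le39\Delta n.\tag{7}$$

Assume that $\mathcal E$ holds. For $t\le n$ we have $U^0(\mu)\le U(\phi_t,\bar\mu_t)\le U^0(\mu)+w_t(\pi_t)$. Hence
$$U^0(\mu)-\Lambda(n)/n\le c\le U^0(\mu).$$
It follows that $r(\phi_t,\mu)\ge-w_t(\phi_t)-\Lambda(n)/n$ in the first two blocks. In the last block, $r(\phi_t,\mu)\ge\Delta-w_t(\phi_t)$. By (6) and (7), every $s\le T-54n$ satisfies
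$$\sum_{t>s}r(\phi_t,\mu)\ge(54-39-13)\Delta n\ge2.\tag{8}$$
In the middle block, every scheme with nonnegative rent is feasible. Therefore, in that block,
$$F(\phi_t,\mu)\ge W/T-w_t(\phi_t).\tag{9}$$

*Step 2: incentives.* Now draw $\mu\sim Q$, and include $\mu$ in $\mathcal F_0$. Couple a best response with the obedient run. Let $\tau$ be its first round of disobedience, and let $\mathcal B=\{\tau\le T-54n\}$.

Consider the strategy that imitates the best response but, on $\mathcal B$, obeys to the end instead of disobeying. In round $\tau$ it loses at most $1$. In every later round the best response faces silence, so its conditional expected utility is at most $U^0(\mu)$. Optimality and (8) give
$$0\ge\mathbb E\Big[\mathbf 1_{\mathcal B}\Big(\sum_{t>\tau}r(\phi_t,\mu)-1\Big)\Big]\ge\Pr[\mathcal B\cap\mathcal E]-T\Pr[\mathcal E^c].$$
Thus $\Pr[\mathcal B]\le(T+1)/T^2\le2/T$.

*Step 3: regret.* In the middle block, the sender's expected utility is within $T\Pr[\mathcal B]\le2$ of that in the obedient run. By (7) and (9), $R_T\le55n+39n+3\le100n$. ∎

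## D Proofs omitted from Section 8

We use the chain rule for relative entropy, Pinsker's inequality, and the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

**Proof of Theorem 3.** For an integer $k\ge1$, put
$$m=\Big\lfloor\tfrac1{60}\min\{T,k^{1/3}(T/\Delta)^{2/3}\}\Big\rfloor\ge1,\qquad\varepsilon=\frac{60\Delta m}{T}\le\Delta,\qquad\theta=\tfrac12+2\Delta .$$

*The instances.* At the root, the receiver either takes one of $k$ lotteries or *enters*. A lottery pays the receiver $0$ or $1$ and pays the sender $0$. After entry, chance draws a state in $\{1,2,3\}$. Without seeing it, the receiver accepts or rejects. Rejection gives $u=1/2$ and $f=0$. Acceptance gives $f=1$ and, in the three states respectively,
$$u=\tfrac12+9\Delta,\qquad u=\tfrac12-3\Delta,\qquad u=\tfrac12-6\Delta .$$
This tree has $2k+6$ terminal nodes and prior-free control.

The state is uniform under all our priors. Under $\mu^0$, every lottery has mean $\theta-\varepsilon$. Under $\mu^j$, for $1\le j\le k$, the mean of lottery $j$ is raised to $\theta$. Entering is worth $1/2$ unaided and $1/2+3\Delta$ with full information. Thus $U^0(\mu^j)=\theta$, $U^0(\mu^0)=\theta-\varepsilon$, and the value of information is always at least $\Delta$.

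Consider the scheme that recommends entry, acceptance in states 1 and 2, and acceptance with probability $q$ in state 3. It gives $U=\theta-2\Delta q$ and $F=(2+q)/3$. Obedience is optimal after entry, so the scheme is persuasive whenever its rent is nonnegative. Hence
$$\mathrm{OPT}(\mu^j)\ge\frac23,\qquad\mathrm{OPT}(\mu^0)\ge\frac23+\frac{\varepsilon}{6\Delta}.$$

Call a round *irregular* if the receiver takes a lottery, rejects in state 1, rejects in state 2, or accepts in state 3. For $\phi\in\Phi$, let $q_0,q_1,q_2,q_3$ be the probabilities of these four events. Then, for $j\ge1$,
$$\begin{aligned}
F(\phi,\mu^0)=F(\phi,\mu^j)&=\tfrac23(1-q_0)-q_1-q_2+q_3,\\
r(\phi,\mu^j)&\le\Delta(-9q_1+3q_2-6q_3),\\
r(\phi,\mu^0)&=\varepsilon(1-q_0)+\Delta(-9q_1+3q_2-6q_3).
\end{aligned}\tag{10}$$
Comparing coefficients gives
$$q_0+q_1+q_2+q_3\le3\big(\mathrm{OPT}(\mu^j)-F(\phi,\mu^j)\big)-\frac{2\,r(\phi,\mu^j)}{3\Delta},\tag{11}$$
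$$\mathrm{OPT}(\mu^0)-F(\phi,\mu^0)\ge\frac{r(\phi,\mu^0)}{6\Delta}.\tag{12}$$

*The imitation argument.* Fix an algorithm and any strategy $\sigma$ of the receiver. Let $M$ be the number of irregular rounds. Let $\nu$ be the $m$-th irregular round, with $\nu=T$ if $M<m$. Let $\bar Q$ be uniform on $\mu^1,\dots,\mu^k$.

Suppose that, on average over $\bar Q$, the regret $R_T^\circ$ equals $\bar R$ and the total rent is at least $-d$, where $d\ge0$. We claim that
$$3\bar R+d/\Delta\le m/4\quad\Longrightarrow\quad\mathbb E_{\mu^0}\sum_{t\le\nu}\big(u_t-U^0(\mu^0)\big)\ge6\Delta m.\tag{13}$$

Under the hypothesis, (11) gives $\mathbb E_{\bar Q}M\le m/4$, so $\Pr_{\bar Q}[M\ge m]\le1/4$. This event is determined by the history stopped at $\nu$. Let $N_j$ count the plays of lottery $j$ up to $\nu$, so that $\sum_jN_j\le m$. The relative entropy between the stopped histories under $\mu^0$ and $\mu^j$ is
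$$\mathrm{kl}(\theta-\varepsilon,\theta)\,\mathbb E_{\mu^0}N_j\le5\varepsilon^2\,\mathbb E_{\mu^0}N_j .$$
Pinsker's and Jensen's inequalities give
$$\Pr\nolimits_{\mu^0}[M\ge m]\le\frac14+\sqrt{\frac{5\varepsilon^2m}{2k}}\le\frac14+\sqrt{\frac1{24}}\le\frac12 .$$
When $M<m$, the receiver enters at least $T-m$ times up to $\nu$. In all cases there are at most $m$ irregular rounds up to $\nu$. By the last line of (10), the expected rent up to $\nu$ is at least $\varepsilon(T-m)/2-9\Delta m\ge6\Delta m$. This proves (13).

Under $\mu^0$, an informed receiver can follow $\sigma$ through round $\nu$ and take a lottery afterwards. Thus, if the hypothesis of (13) holds, every best response under $\mu^0$ has total rent at least $6\Delta m$. By (12), the sender's regret under $\mu^0$ is then at least $m$.

*Part 1.* Take $k=1$, and let $\sigma$ be the selected best response under $\mu^1$. We can take $d=0$. Either the regret under $\mu^1$ exceeds $m/12$, or the regret under $\mu^0$ is at least $m$.

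*Part 2.* Let $\sigma$ be the selected best response for the belief $\bar Q$. There is a $k$-armed bandit algorithm with expected regret at most $49\sqrt{kT}$ for rewards in $[0,1]$ (Audibert and Bubeck, 2009). The receiver could run it on the lotteries, so we can take $d=49\sqrt{kT}$.

Put $x=k/(T\Delta^2)$. If $x\le1$, then $d/\Delta=49Tx^{1/2}$ and $m\ge Tx^{1/3}/120$. Hence $d/\Delta\le m/8$ whenever $x\le c_0$, for a small absolute constant $c_0$. In that case, either the regret under $\bar Q$ exceeds $m/24$, or the regret under the point mass at $\mu^0$ is at least $m$.

Choose $k=\min\{\lfloor X/2\rfloor-3,\lfloor c_0T\Delta^2\rfloor\}$. If $k\ge1$, this gives the stated bound. If $k=0$, then $T\Delta^2<1/c_0$, and Part 1 already gives regret $\Omega(T)$.

*Part 3.* Take $k=\lfloor X/2\rfloor-3$, and let $\sigma$ always obey. Since $v\ge-r$, we can take $d$ to be the average of $V_T$ over $\bar Q$. If $R^\circ_T+V_T/\Delta\le m/12$ under each of $\mu^1,\dots,\mu^k$, then the hypothesis of (13) holds.

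By (12) and $v\ge\max\{0,-r\}$, every round satisfies
$$\mathrm{OPT}(\mu^0)-F(\phi_t,\mu^0)+\frac{v(\phi_t,\mu^0)}\Delta\ge\frac{\max\{0,r(\phi_t,\mu^0)\}}{6\Delta}.$$
Summing over $t$ and using (13) gives $R^\circ_T+V_T/\Delta\ge m$ under $\mu^0$. ∎

**Proof of Theorem 4.** Let $k=\min\{T,\lfloor X/2\rfloor-2\}$ and $\varepsilon=\sqrt{k/T}/32$.

At the root, the receiver either picks one of $k$ arms or chooses to guess a hidden coin. Every arm gives $u=1/2$ and a random $f\in\{0,1\}$. A right guess gives $(u,f)=(1,1/2)$, and a wrong guess gives $(0,0)$. The tree has $2k+4$ terminal nodes. The coin is fair under all our priors, so $U^0=1/2$ and the value of information is $1/2$.

Under $\mu^0$, every arm gives the sender mean $1/2-\varepsilon$. Under $\mu^j$, the mean of arm $j$ is raised to $1/2+\varepsilon$. Recommending the right guess is persuasive, and so is recommending any fixed arm. Hence $\mathrm{OPT}(\mu^0)\ge1/2$ and $\mathrm{OPT}(\mu^j)\ge1/2+\varepsilon$.

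Let $H$ be the number of right guesses. The regret is at least $\varepsilon(T-\mathbb EH)$ under $\mu^0$, and at least $\varepsilon\,\mathbb EH$ under $\mu^j$. The receiver's total utility lies between $H$ and $(T+H)/2$.

Suppose that the regret under $\mu^0$ is at most $\varepsilon T/8$. The corresponding best response $\sigma$ then has $\mathbb EH\ge7T/8$. Some arm $j$ is played at most $T/k$ times in expectation. With $\sigma$ fixed, the relative entropy between the histories under $\mu^0$ and $\mu^j$ is at most $17\varepsilon^2T/k=17/1024$. Their total variation distance is therefore below $1/8$.

It follows that $\sigma$ earns the receiver at least $3T/4$ under $\mu^j$. Every best response under $\mu^j$ earns at least as much, and so has $\mathbb EH\ge T/2$. The regret under $\mu^j$ is then at least $\varepsilon T/2$. In either case, some prior gives regret at least $\varepsilon T/8=\sqrt{kT}/256$. ∎
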